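# Recalibrated Non-Negative Bregman Divergence Minimization for Minimax Optimal Deep Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato and Teshima (2021) proved a size-independent generalization error bound for *deep direct density ratio estimation* (D3RE). Their bound requires bounded Lipschitz losses and a margin condition. For Kullback–Leibler (KL) type losses, it therefore needs a floor on the model output, and the best floor gives the rate $n^{-1/4}$. In this paper, we remove these requirements by *recalibrating* two scalar parameters after training. For KL-type losses and networks of norm $B$, the excess risk becomes of order $(B^2/n_{\rm nu})^{1/3}+B/\sqrt{n_{\rm de}}$, with no logarithmic factor and under arbitrary misspecification. We prove that this rate is minimax optimal and that no fixed floor attains it. More generally, for Bregman divergences with power-law curvature, we determine the optimal dependence on both sample sizes, the norm, and the bound on the ratio, up to logarithmic factors in explicitly identified cases.

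## 1. Introduction

The ratio of two probability densities is a basic tool in covariate shift adaptation, outlier detection, and learning from positive and unlabeled (PU) data. Many methods of density ratio estimation (DRE) minimize an empirical Bregman divergence (BD; Sugiyama et al., 2012). Building on Kiryo et al. (2017), Kato and Teshima (2021) added a non-negative correction to this objective and called the resulting method D3RE. Their Theorem 1 bounds the excess risk of norm-constrained networks by $O(n^{-1/2})$. It does not depend on the width or the input dimension, and it does not require a correct model.

That theorem assumes bounded Lipschitz losses. Three of the four losses in their paper contain a logarithm and violate this assumption when the model can approach zero. This case matters in inlier-based outlier detection, where the outliers are the points with a ratio near zero. Lipschitz constants also enter recent bounds of the same type (Takahashi et al., 2026).

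Other analyses of DRE address different regimes. Nguyen et al. (2010) treat the KL loss for correct models under entropy conditions. Zheng et al. (2026) and Xu et al. (2025) obtain nearly optimal rates for deep networks and allow unbounded ratios, but their bounds rely on smoothness and depend on the dimension. The closest precedent for our exponent $1/3$ is the work of Bilodeau et al. (2020, 2023) on sequential probability assignment and conditional density estimation, where it arises for classes with entropy of order $\epsilon^{-2}$. Those results concern the logarithmic loss with a single sample and do not analyze empirical BD minimization.

We leave the training of D3RE unchanged and then fit a two-parameter output map on the same data. Our contributions are (1) a generalization error bound for this estimator that needs no boundedness, Lipschitz, or margin assumption on the losses, (2) a matching minimax lower bound, and (3) a proof that D3RE with a fixed floor is polynomially slower in the worst case. The main tool is a localized contraction inequality without logarithmic factors.

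## 2. Problem setting

Let $p_{\rm nu}$ and $p_{\rm de}$ be densities on $\mathcal X\subset\mathbb R^d$ with ratio $r^*=p_{\rm nu}/p_{\rm de}$. We observe independent i.i.d. samples of sizes $n_{\rm nu}$ and $n_{\rm de}$.

**Basic assumption and goal.** We are given $\overline R\in[1,\infty]$ with $r^*\le\overline R$. The value $\overline R=\infty$ is allowed. The goal is to compete with the best element of a class $\mathcal H$, which need not contain $r^*$.

**Additional notation.** For $\bullet\in\{{\rm nu},{\rm de}\}$, let $\mathbb E_\bullet$ be the expectation, $\hat{\mathbb E}_\bullet$ the sample average, $\hat P_\bullet$ the empirical measure, and $\Delta_\bullet=\hat{\mathbb E}_\bullet-\mathbb E_\bullet$. We write $\wedge$ and $\vee$ for minimum and maximum. Constants in $\lesssim$ and $\asymp$, and those denoted by $c$, depend only on $\alpha,\beta,\kappa$ in Assumption 2 below.

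### 2.1 Density ratio matching by BD minimization

Let $f$ be convex and twice continuously differentiable on $(0,B_r)$, where $B_r\le\infty$, and put $w=f''$. Fix $0\le C\le1/\overline R$ and define
$$\ell_1(t)=tf'(t)-f(t)+A,\qquad \ell_2(t)=C\ell_1(t)-f'(t),$$
where the constant $A$ makes $\ell_1$ non-negative. Note that $\ell_1'(t)=tw(t)$. Up to additive constants, the risk and its empirical version are
$$\mathrm{BD}_f(r)=\mathbb E_{\rm de}[\ell_1(r)-r^*f'(r)],\qquad \widehat{\mathrm{BD}}_f(r)=\hat{\mathbb E}_{\rm de}\ell_1(r)-\hat{\mathbb E}_{\rm nu}f'(r).$$
Values at zero are limits, with $0\cdot\infty=0$. The integrand of the risk has derivative $(t-r^*)w(t)$ at $r=t$. D3RE minimizes
$$\widehat{\mathrm{nnBD}}_f(r)=\big(\hat{\mathbb E}_{\rm de}\ell_1(r)-C\hat{\mathbb E}_{\rm nu}\ell_1(r)\big)_++\hat{\mathbb E}_{\rm nu}\ell_2(r).$$

We use the hypothesis class of Kato and Teshima, but allow outputs down to zero.

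**Assumption 1 (Norm-constrained networks).** The class $\mathcal H$ consists of depth-$L$ networks with values in $[0,B_r)$ on $\mathcal X$. The activations are element-wise, $1$-Lipschitz, and positive-homogeneous. The weight matrices satisfy $\|W_j\|_F\le B_{W_j}$, and $\sup_{x\in\mathcal X}\|x\|\prod_jB_{W_j}\le B$ for some $B\ge1$.

Every $r\in\mathcal H$ then satisfies $r\le B$. We put $U=\overline R\wedge B$.

### 2.2 Examples of losses

**Assumption 2 (Power-law curvature).** We have $U<B_r$. For some $\alpha>0$, $\beta\in\mathbb R$, and $\kappa\ge1$, the function $w(t)$ is within a factor $\kappa$ of $t^{\alpha-2}$ on $(0,1]$, and of $t^{\beta-2}$ on $[1,U]$.

This covers every power divergence $w(t)=t^{\alpha-2}$ with $\alpha>0$. It also covers all four losses considered by Kato and Teshima.

| Loss | $w(t)$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| Least squares (LSIF) | $1$ | 2 | 2 |
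| Unnormalized KL (UKL) | $1/t$ | 1 | 1 |
| Binary KL (BKL) | $1/(t(1+t))$ | 1 | 0 |
| PU log loss | $1/(t(1-Ct))$ | 1 | 1 |

The PU loss is written on the scale of $r^*$ and divided by $C$. It requires $0<C<1/\overline R$ and has $\kappa=1/(1-C\overline R)$.

### 2.3 Vanishing ratio problem

The leading terms of the bound of Kato and Teshima have order
$$L_{\ell_1}B\sqrt{L/n_{\rm de}}+(CL_{\ell_1}+L_{\ell_2})B\sqrt{L/n_{\rm nu}},$$
where $L_{\ell_1},L_{\ell_2}$ are Lipschitz constants. Their proof also uses the margin condition $\inf_{r\in\mathcal H}(\mathbb E_{\rm de}-C\mathbb E_{\rm nu})\ell_1(r)>0$.

For the three logarithmic losses, a floor $b_r$ gives $L_{\ell_2}$ of order $1/b_r$ and can add a bias of order $b_r$. Balancing these terms gives $(B^2/n_{\rm nu})^{1/4}$ at fixed depth. Proposition 1 shows that this loss comes from the estimator and cannot be removed by a better analysis.

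## 3. Recalibrated D3RE

### 3.1 Two-parameter recalibration

For a confidence level $\delta\in(0,1)$, let
$$q=\log\frac{12}{\delta},\qquad \gamma_\bullet=\frac{B\sqrt L+U\sqrt q}{\sqrt{n_\bullet}},\qquad \tau=\gamma_{\rm nu}^{2/3}+\gamma_{\rm de}.$$
We assume that the samples are large enough that $\tau\le1$. For $a\in[\tau,1]$ and $b\ge0$, define
$$T_{a,b}(t)=\max\Big\{a,\ t\wedge1,\ \big(\sqrt{t\wedge U}-b\big)_+^2\Big\}.$$
The parameter $a$ raises small outputs, and $b$ shrinks large outputs toward one. The map $T_{\tau,0}$ clips to $[\tau,U]$, and $T_{1,\sqrt U}$ is the constant $1$. The estimator has two steps.

1. **D3RE.** Let $\tilde r$ minimize $\widehat{\mathrm{nnBD}}_f$ over $\{T_{\tau,0}\circ r:r\in\mathcal H\}$, up to an error $\varepsilon_{\rm opt}\ge0$.
2. **Recalibration.** Let $(\hat a,\hat b)$ minimize $\widehat{\mathrm{BD}}_f(T_{a,b}\circ\tilde r)$. Output $\hat r=T_{\hat a,\hat b}\circ\tilde r$.

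The second minimum exists by continuity, since $T_{a,b}$ does not depend on $b$ once $b\ge\sqrt U$.

### 3.2 Motivation

The true ratio satisfies $P_{\rm nu}(r^*\le u)\le u$. Thus numerator samples rarely fall where the logarithmic loss of $r^*$ is steep. A misspecified or overfitted model need not have this property. Recalibration restores it on the sample up to a constant, because otherwise raising $a$ would reduce the objective. Similarly, $b$ limits how many denominator samples receive large outputs.

Fitting a few output parameters after training is a standard idea (Platt, 1999). Here it serves to make generalization provable. Our analysis splits the loss into output levels, as in the integral representations of Reid and Williamson (2011) and Menon and Ong (2016).

## 4. Theoretical justification of recalibrated D3RE

### 4.1 Generalization error bound on BD

Let $\lambda_\alpha=\log(2/\gamma_{\rm nu})$ if $\alpha=3/2$, and $\lambda_\alpha=1$ otherwise. Let $\lambda_\beta$ equal $1$, $\log^2(2U)$, or $\log(2U)$ according as $\beta<3/2$, $\beta=3/2$, or $\beta>3/2$.

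**Theorem 1 (Generalization error bound).** *Suppose that Assumptions 1 and 2 hold and $\tau\le1$. With probability at least $1-\delta$,*
$$\mathrm{BD}_f(\hat r)-\inf_{r\in\mathcal H}\mathrm{BD}_f(r)\le\varepsilon_{\rm opt}+c\,\Psi,$$
*where*
$$\Psi=\lambda_\alpha\,\gamma_{\rm nu}^{1\wedge(2\alpha/3)}+U^{(\beta-2)_+}\gamma_{\rm nu}+\gamma_{\rm de}^{1\wedge\alpha}+\lambda_\beta\,U^{(\beta-3/2)_+}\gamma_{\rm de}.$$

The proof is in Appendix A. The infimum is over the original, unclipped class. The constant does not depend on the width, the dimension, or the distributions.

Fix $L$ and $\delta$, and write $x=B/\sqrt{n_{\rm nu}}$ and $y=B/\sqrt{n_{\rm de}}$. The following table compares leading terms. The earlier bound is applied with cap $U$ and its best floor.

| Loss | Kato and Teshima | Theorem 1 | Lower bound (Theorem 2) |
|---|---|---|---|
| UKL, BKL, PU | $x^{1/2}+y$ | $x^{2/3}+y$ | $x^{2/3}+y$ |
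| LSIF | $x+Uy$ | $x+\sqrt U\log(2U)\,y$ | $x+\sqrt U\,y$ |

For UKL and BKL, the rate also holds for unbounded ratios, with $C=0$. For LSIF with $r^*\in\mathcal H$, the excess risk equals $\frac12\|\hat r-r^*\|^2_{L^2(p_{\rm de})}$, so the theorem also bounds the $L^2$ error.

### 4.2 Minimax lower bound

**Theorem 2 (Lower bound).** *Let $B\ge8$, $\overline R\ge2$, $L\ge2$, and $x,y\le1$, and suppose that Assumption 2 holds. There exist a dimension $d$, a class $\mathcal H$ of ReLU networks satisfying Assumption 1, and a finite family of density pairs with $r^*\in\mathcal H$ and $r^*\le\overline R$, with the following property. For every estimator $\check r$, some pair in the family satisfies, with probability at least $1/7$,*
$$\mathrm{BD}_f(\check r)-\mathrm{BD}_f(r^*)\gtrsim x^{1\wedge(2\alpha/3)}+U^{(\beta-2)_+}x+y^{1\wedge\alpha}+U^{(\beta-3/2)_+}y.$$

Since $U\le B$, the two theorems match at fixed $L$ and $\delta$, apart from $\lambda_\alpha$ and $\lambda_\beta$. They match up to constants whenever $\alpha\ne3/2$ and $\beta<3/2$. For equal sample sizes and fixed $B$, the optimal size-independent rate is $n^{-1/2}$ if $\alpha>3/2$ and $n^{-\alpha/3}$ if $\alpha<3/2$. The dimension in Theorem 2 grows with the sample size, so faster dimension-dependent bounds are not excluded.

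The next result shows that the first step alone does not suffice.

**Proposition 1 (Fixed floors are suboptimal).** *Consider UKL with $B\ge8$, $\overline R\ge4$, $L\ge2$, and $x\le1$. For every $b_r\in[0,1]$, there is a class $\mathcal H$ satisfying Assumption 1 with the following property. Every estimator that outputs an element of $\mathcal H$ clipped to $[b_r,U]$ has, for some density pair with $r^*\le\overline R$, excess risk $\gtrsim x^{1/2}$ with probability at least $1/7$.*

Both proofs are in Appendix C.

## 5. Conclusion

Recalibrating two scalars extends the guarantee of D3RE to unbounded, non-Lipschitz losses and removes the margin condition. For the KL-type losses, it improves the worst-case rate from $n^{-1/4}$ to the optimal $n^{-1/3}$. We have not determined whether the factors $\lambda_\alpha,\lambda_\beta$ are necessary, and our lower bound does not address the dependence on depth or confidence.

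## Appendix A. Proof of Theorem 1

**Notation.** Let $\mathcal G=\{T_{a,b}\circ r:r\in\mathcal H,\ a\in[\tau,1],\ b\ge0\}$ and $V=U^{(\beta-3/2)_+}$. The class $\mathcal G$ is separable in the supremum norm, so the suprema below are measurable. We use two families of *ramps* $\psi_j:\mathbb R\to[0,1]$.

*Lower ramps* are used with the numerator sample. For $1\le j\le\lceil\log_2(1/\tau)\rceil$, put
$$u_j=2^{-j},\quad I_j=[u_j,2u_j],\quad \psi_j(t)=\frac{\int_{I_j\cap[t,\infty)}w(v)\,dv}{\int_{I_j}w(v)\,dv},\quad m_j=u_j,\quad h_j=1.$$

*Upper ramps* are used with the denominator sample, and only when $\beta>1$. For $1\le j\le\lceil\log_2U\rceil$, put
$$u_j=2^{j},\quad I_j=[u_j/2,u_j],\quad \psi_j(t)=\frac{\int_{I_j\cap(-\infty,t]}vw(v)\,dv}{\int_{I_j}vw(v)\,dv},\quad m_j=Vu_j^{1/2-\beta},\quad h_j=j.$$
In this definition we replace $w(v)$ by $v^{\beta-2}$ for $v>U$.

Each ramp is $(c/u_j)$-Lipschitz. In either family, write $n,\gamma,\mathbb E,\hat{\mathbb E},\Delta$ for the quantities of the associated sample, and set
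$$e_j=\gamma h_j\sqrt{m_j}/u_j.$$

**Proof of Theorem 1.**

*Step 1: the deviation at $\hat r$.* Let $\varphi$ be $\Lambda$-Lipschitz on $[\tau,U]$. Symmetrization, contraction, Lemma 3, and McDiarmid's inequality give $\sup_{g\in\mathcal G}|\Delta_\bullet\varphi(g)|\lesssim\Lambda\gamma_\bullet$ with probability at least $1-e^{-q}$. Hence, uniformly over $\mathcal G$,
$$\begin{aligned}
|\Delta_{\rm nu}f'(g\vee1)|&\lesssim U^{(\beta-2)_+}\gamma_{\rm nu},\\
|\Delta_{\rm de}\ell_1(g\wedge1)|&\lesssim\tau^{-(1-\alpha)_+}\gamma_{\rm de}\le\gamma_{\rm de}^{1\wedge\alpha},\\
|\Delta_{\rm de}\ell_1(g\vee1)|&\lesssim\gamma_{\rm de}\qquad\text{if }\beta\le1.
\end{aligned}\tag{1}$$

By Lemmas 1 and 2, $|\Delta\psi_j(\hat r)|\lesssim e_j$ for all ramps with probability at least $1-2e^{-q}$. On $[\tau,U]$, the function $f'(1)-f'(t\wedge1)$ is a sum of lower ramps with coefficients of order $u_j^{\alpha-1}$. Since $u_j\ge\gamma_{\rm nu}^{2/3}/2$,
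$$|\Delta_{\rm nu}f'(\hat r\wedge1)|\lesssim\gamma_{\rm nu}\sum_ju_j^{\alpha-3/2}\lesssim\lambda_\alpha\gamma_{\rm nu}^{1\wedge(2\alpha/3)}.\tag{2}$$
If $\beta>1$, then $\ell_1(t\vee1)-\ell_1(1)$ is a sum of upper ramps with coefficients of order $u_j^\beta$. Therefore
$$|\Delta_{\rm de}\ell_1(\hat r\vee1)|\lesssim\gamma_{\rm de}\sqrt V\sum_jj\,u_j^{(\beta-3/2)/2}\lesssim\lambda_\beta V\gamma_{\rm de}.$$
Using $\varphi(t)=\varphi(t\wedge1)+\varphi(t\vee1)-\varphi(1)$, we conclude that
$$\mathrm{BD}_f(\hat r)\le\widehat{\mathrm{BD}}_f(\hat r)+c\Psi.\tag{3}$$

*Step 2: the comparator.* We may assume that the infimum over $\mathcal H$ is finite. Fix $r\in\mathcal H$ within $\Psi$ of it, and let $r^\circ=T_{\tau,0}\circ r$. Capping at $U$ does not increase the risk, because either $r^*\le U$ everywhere or $r\le U$ everywhere. Raising the output to $\tau$ costs at most $\ell_1(\tau)-\ell_1(0)\lesssim\tau^\alpha\lesssim\Psi$. By (3), it remains to prove
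$$\widehat{\mathrm{BD}}_f(\hat r)\le\mathrm{BD}_f(r^\circ)+\varepsilon_{\rm opt}+c\Psi.\tag{4}$$
Recalibration can select the constant $1$, so $\widehat{\mathrm{BD}}_f(\hat r)\le\widehat{\mathrm{BD}}_f(1)=\mathrm{BD}_f(1)$. We may therefore assume that $\mathrm{BD}_f(r^\circ)\le\mathrm{BD}_f(1)$.

*Step 3: the correction.* For $g\in\mathcal G$, we have $(\mathbb E_{\rm de}-C\mathbb E_{\rm nu})\ell_1(g)\ge0$, because $Cr^*\le1$ and $\ell_1\ge0$. Thus
$$0\le\widehat{\mathrm{nnBD}}_f(g)-\widehat{\mathrm{BD}}_f(g)=\big((C\hat{\mathbb E}_{\rm nu}-\hat{\mathbb E}_{\rm de})\ell_1(g)\big)_+\le|\Delta_{\rm de}\ell_1(g)|+C|\Delta_{\rm nu}\ell_1(g)|.$$
Apply the left inequality to $\tilde r$ and the right one to $r^\circ$. Since $\widehat{\mathrm{BD}}_f(\hat r)\le\widehat{\mathrm{BD}}_f(\tilde r)$, we obtain
$$\widehat{\mathrm{BD}}_f(\hat r)\le\mathrm{BD}_f(r^\circ)+\varepsilon_{\rm opt}+2|\Delta_{\rm de}\ell_1(r^\circ)|+|\Delta_{\rm nu}f'(r^\circ)|+C|\Delta_{\rm nu}\ell_1(r^\circ)|.$$

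*Step 4: the deviation at $r^\circ$.* The oscillation of $f'$ on $[\tau,U]$ is $\lesssim\sum_ju_j^{\alpha-1}+U^{1+(\beta-2)_+}$, where the sum is over lower ramps. That of $C\ell_1$ is no larger, since $CU\le1$. We have $\sqrt{q/n_{\rm nu}}\le\gamma_{\rm nu}/U$. Hoeffding's inequality and the sum in (2) therefore bound both numerator terms by $c\Psi$, with probability at least $1-4e^{-q}$.

The denominator term is covered by (1), except for $Y=\ell_1(r^\circ\vee1)-\ell_1(1)$ when $\beta>1$. Here $0\le Y\lesssim U^\beta$. Moreover, $\mathrm{BD}_f(r^\circ)\le\mathrm{BD}_f(1)$ gives
$$\mathbb E_{\rm de}Y\le\ell_1(1)-\ell_1(0)+f'(U)-f'(1)\lesssim U^{\beta-1}.$$
By Bernstein's inequality, with probability at least $1-2e^{-q}$,
$$|\Delta_{\rm de}Y|\lesssim U^{\beta-1/2}\sqrt{q/n_{\rm de}}+U^\beta q/n_{\rm de}\lesssim V\gamma_{\rm de}.$$
This proves (4). The failure probabilities sum to at most $11e^{-q}<\delta$. ∎

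### A.1 Tail bounds after recalibration

**Lemma 1.** *There is a constant $K_0$ such that $\hat{\mathbb E}\psi_j(\hat r)\le K_0m_j$ for every ramp and every sample.*

*Proof.* Checking $t\le1$ and $t>1$ separately gives $T_{a',b'}\circ T_{a,b}=T_{a\vee a',\,b+b'}$. Hence no further map $T_{a,b}$ decreases $\widehat{\mathrm{BD}}_f(\hat r)$.

For $\tau\le u\le1/2$, comparison with $\hat r\vee2u$ yields
$$\hat P_{\rm nu}(\hat r\le u)\int_u^{2u}w(v)\,dv\le\ell_1(2u)-\ell_1(0)\lesssim u^\alpha.$$
Thus $\hat P_{\rm nu}(\hat r\le u)\lesssim u$. This is trivial for $u<\tau$ and for $u>1/2$, so the claim follows for lower ramps.

The right derivative of $T_{\tau,b}\circ\hat r$ at $b=0$ is $-2\sqrt{\hat r}\,\mathbf 1\{\hat r>1\}$. Optimality therefore gives
$$\hat{\mathbb E}_{\rm de}\big[\hat r^{3/2}w(\hat r)\mathbf 1\{\hat r>1\}\big]\le\hat{\mathbb E}_{\rm nu}\big[\hat r^{1/2}w(\hat r)\mathbf 1\{\hat r>1\}\big]\lesssim V.$$
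For $\beta>1$ and $u\ge1$, Markov's inequality gives $\hat P_{\rm de}(\hat r>u)\lesssim Vu^{1/2-\beta}$. This proves the claim for upper ramps. ∎

### A.2 Bounding the empirical deviations

**Lemma 2.** *For either family of ramps, the following holds with probability at least $1-e^{-q}$. Every $g\in\mathcal G$ with $\hat{\mathbb E}\psi_j(g)\le K_0m_j$ for all $j$ satisfies $|\Delta\psi_j(g)|\lesssim e_j$ for all $j$.*

*Proof.* For $j\le0$, put $\psi_j\equiv1$ and $Z_j=0$, and define $m_j\ge1$ by the same formula as before. For $j\ge1$ we have
$$\psi_j\le\psi_{j-1},\qquad m_{j-1}\asymp m_j,\qquad \sqrt{(q+j)/n}\lesssim\gamma h_j/u_j\lesssim\sqrt{m_j}.\tag{5}$$
The lower bound on $\gamma h_j/u_j$ follows from $\gamma\ge U\sqrt{q/n}$. The upper bound follows from $\gamma\lesssim u_j^{3/2}$ for lower ramps, and from $\gamma\le1$ and $m_j\gtrsim1/u_j$ for upper ramps. In particular, $e_j\lesssim m_j$.

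Let $K\ge1$ be a constant to be chosen. The constants $c$ in this proof do not depend on $K$. Define
$$\mathcal G_j=\{g\in\mathcal G:\mathbb E\psi_i(g)\le Km_i\text{ for all }i<j\},\qquad Z_j=\sup_{g\in\mathcal G_j}|\Delta\psi_j(g)|.$$
These classes are deterministic and decreasing. For $g\in\mathcal G_j$ and $i<j$, we have $\hat{\mathbb E}\psi_i(g)\le Km_i+Z_i$.

We show by induction that, for large $K$,
$$\mathbb EZ_j\le c\sqrt K\,e_j\le Km_j.\tag{6}$$
After symmetrization, condition on the sample and apply Lemma 4 to $\mathcal G_j$ as follows.

- For lower ramps, use the vectors $t_k=g(X_k)/u_j$ and
$$s=n\sum_{i\ge0}4^{-i}(Km_{j-2-i}+Z_{j-2-i}).$$
If $t_k\le4\cdot2^i$, then $\psi_{j-2-i}(g(X_k))=1$. Hence part (b) applies.
- For upper ramps, use $t_k=6-8g(X_k)/u_j$ and $s=n(Km_{j-2}+Z_{j-2})$. If $t_k\le4$, then $\psi_{j-2}(g(X_k))=1$. Hence part (a) applies, and $\log(2+n/s)\lesssim j$.

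In both cases the rescaled ramp is $c$-Lipschitz and vanishes on $[2,\infty)$. By Lemma 3, we can take $D=c\gamma\sqrt n/u_j\ge1$. The induction hypothesis gives $\mathbb Es\le cnKm_j$. Therefore
$$\mathbb EZ_j\le\frac{cDh_j\sqrt{\mathbb Es}}{n}\le c\sqrt K\,e_j,$$
which proves (6) for large $K$.

Bousquet's (2002) inequality implies the following. For $[0,1]$-valued functions with variances at most $\sigma^2$, the uniform deviation $Z$ is at most $c(\mathbb EZ+\sigma\sqrt{z/n}+z/n)$ with probability at least $1-e^{-z}$. Apply it with $\sigma^2=Km_{j-1}$ and $z=q+j$. By (5), (6), and a union bound, $Z_j\le c\sqrt Ke_j$ for all $j$ with probability at least $1-e^{-q}$.

On this event, let $g$ satisfy the hypothesis. If $g\in\mathcal G_j$, then $\mathbb E\psi_j(g)\le(K_0+c\sqrt K)m_j\le Km_j$ for large $K$, so $g\in\mathcal G_{j+1}$. Since $\mathcal G_1=\mathcal G$, the function $g$ lies in every $\mathcal G_j$, and the claim follows. ∎

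## Appendix B. Rademacher complexity bounds

Let $\sigma_i$ be independent uniform signs. We say that $\mathcal T\subset\mathbb R^n$ has *complexity at most $D$* if
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_{i\in S}\sigma_it_i\Big|\le D\sqrt{|S|}\qquad\text{for all }S\subset[n].$$
By the contraction inequality, applying a $\Lambda$-Lipschitz function $\varphi$ to each coordinate gives a set of complexity at most $2\Lambda D+|\varphi(0)|$.

**Lemma 3.** *On any finite sample, $\mathcal G$ has complexity $\lesssim B\sqrt L+U$.*

*Proof.* By Theorem 1 of Golowich et al. (2018), $\mathcal H$ has complexity at most $B(\sqrt{2L\log2}+1)$. The absolute value causes no loss, since the class of all networks with these norm bounds is symmetric. By contraction, the classes $\{(r\wedge1-z)_+\}$ and $\{(r\wedge U-z)_+\}$, indexed by $r\in\mathcal H$ and $z\in[0,U]$, have complexity $\lesssim B\sqrt L+U$. Now
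$$T_{a,b}(t)=a+(t\wedge1-a)_++\phi_b(t\wedge U),\qquad \phi_b(t)=\big((\sqrt t-b)_+^2-1\big)_+.$$
The function $\phi_b$ is convex, non-decreasing, and $1$-Lipschitz, with $\phi_b(0)=0$. On $[0,U]$ it is therefore a mixture of the functions $(t-z)_+$ with total mass at most one. Such mixtures do not increase the complexity. ∎

Localized bounds with logarithmic factors are known (Srebro et al., 2010). Part (b) below avoids these factors by locating the small coordinates in stages.

**Lemma 4 (Localized contraction).** *Let $\mathcal T\subset\mathbb R^n$ have complexity at most $D\ge1$. Let $\psi:\mathbb R\to[0,1]$ be $c$-Lipschitz and vanish on $[2,\infty)$. Let $s>0$, and put $\mathcal R=\mathbb E\sup_{t\in\mathcal T}|\sum_i\sigma_i\psi(t_i)|$.*

*(a) If $|\{i:t_i\le4\}|\le s$ for all $t\in\mathcal T$, then $\mathcal R\lesssim D\sqrt s\log(2+n/s)$.*

*(b) If $|\{i:t_i\le4\cdot2^j\}|\le4^js$ for all $t\in\mathcal T$ and all integers $j\ge0$, then $\mathcal R\lesssim D\sqrt s$.*

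*Proof.* Let $\lambda=\log(2+n/s)$ in case (a) and $\lambda=1$ in case (b). Fix an integer $l\ge1$, and put $k_l=4^{-l}s$ and $\theta_l=2+2/l$. We associate index sets with each $t\in\mathcal T$ and count how many such sets can occur.

*Step 1: a coarse set $S_0$.* In case (a), take $S_0=[n]$. In case (b), choose $J\ge0$ with $4^Js\ge n$ and start from $S_J=[n]$. For $j=J-1,\dots,0$, apply Lemma 5 on $S_{j+1}$ with $H=2^{j+4}$, $h=2^{j+1}$, and $k=2^{-j}k_l$. With $t'$ the approximant of $t$, put
$$S_j=\{i\in S_{j+1}:t_i'\le6\cdot2^j\}.$$
Apart from the exceptional indices, this step retains every index with $t_i\le4$ and retains only indices with $t_i\le8\cdot2^j$. Hence $|S_j|\le5\cdot4^js$, and $S_0$ misses at most $2k_l$ indices with $t_i\le4$. The logarithm of the number of possible sets $S_0$ is
$$\lesssim\sum_{j\ge0}D^24^{-j}(j+l)^2\lesssim D^2l^2.$$

*Step 2: a fine set $E_l$.* Apply Lemma 5 on $S_0$ with $H=5$, $h=1/(l(l+1))$, and $k=k_l$. Put $E_l=\{i\in S_0:t_i'\le\theta_{l+1}+h\}$. Since $\theta_l-\theta_{l+1}=2h$, outside at most $3k_l$ indices we have
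$$\{i:t_i\le\theta_{l+1}\}\subset E_l\subset\{i:t_i\le\theta_l\}.\tag{7}$$
The logarithm of the number of possible sets $E_l$ is $\lesssim D^2l^6\lambda^2$.

*Step 3: summation.* Let $F_l=E_l\setminus\bigcup_{l'<l}E_{l'}$. Applying (7) at $l$ and, if $l\ge2$, at $l-1$ gives $|F_l|\lesssim4^{-l}s$. The set $F_l$ ranges over a family $\mathcal F_l$ with $\log|\mathcal F_l|\lesssim D^2l^7\lambda^2$. Once $3k_l<1$, there are no exceptions in (7). Thus the disjoint sets $F_l$ cover $\{i:\psi(t_i)\ne0\}$.

For a fixed set $F$, let $Y_F=\sup_{t\in\mathcal T}|\sum_{i\in F}\sigma_i\psi(t_i)|$. Contraction gives $\mathbb EY_F\lesssim D\sqrt{|F|}$. By bounded differences, $Y_F-\mathbb EY_F$ is sub-Gaussian with variance parameter $|F|$. Therefore
$$\mathcal R\le\sum_{l\ge1}\mathbb E\max_{F\in\mathcal F_l}Y_F\lesssim\sum_{l\ge1}2^{-l}\sqrt s\,D\,l^{7/2}\lambda\lesssim D\sqrt s\,\lambda.\qquad∎$$

The last lemma is a variant of known covering estimates. Its proof combines the counting argument of Alon et al. (1997) with coordinate sampling, as in Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006).

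**Lemma 5 (Covering with exceptions).** *Let $\mathcal T\subset\mathbb R^n$ have complexity at most $D$. Let $S\subset[n]$, $0<h\le H$, and $k>0$. There is a list of vectors in $\mathbb R^S$ whose size has logarithm*
$$\lesssim\frac{D^2}{h^2}\log^2\Big(2+\frac{H|S|}{hk}\Big)$$
*such that each $t\in\mathcal T$, clipped to $[0,H]$, is within $h$ of some listed vector at all but at most $k$ indices of $S$.*

*Proof.* Rescale so that $h=2$, and put $p=\lceil H\rceil$. We may assume that $\eta=k/|S|<1$. Take a maximal set $\mathcal M$ of clipped vectors, any two of which differ by more than $2$ at more than $k$ indices of $S$. This set is finite and gives the required approximation. It remains to bound $M=|\mathcal M|$, and we may assume $M\ge2$.

Sample $m=\lceil16\eta^{-1}\log M\rceil$ indices uniformly from $S$. By Chernoff's inequality and a union bound, there is an outcome in which every pair differs by more than $2$ at no fewer than $\eta m/2$ sampled positions. Let $I$ be the set of sampled indices.

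For $F\subset I$ and $z\in\{0,\dots,p-1\}^F$, say that $\mathcal N\subset\mathcal M$ *shatters* $(F,z)$ if every choice of the conditions $t_i\le z_i$ or $t_i\ge z_i+1$, for $i\in F$, is realized in $\mathcal N$. The corresponding unclipped vectors realize the same choices. Hence $|F|/2\le D\sqrt{|F|}$, so $|F|\le v:=\lfloor4D^2\rfloor$.

Let $\nu(\mathcal N)$ count the shattered pairs, including the empty one. Suppose that $|\mathcal N|\ge2$, and draw $t,t'$ independently and uniformly from $\mathcal N$. For some $i\in I$, we have $\Pr(t_i>t_i'+2)\ge\eta/8$. Hence, for some $z_i\in\{0,\dots,p-1\}$, both
$$\mathcal N_-=\{t\in\mathcal N:t_i\le z_i\}\quad\text{and}\quad\mathcal N_+=\{t\in\mathcal N:t_i\ge z_i+1\}$$
have size at least $\eta|\mathcal N|/(8p)$.

A pair shattered by both subsets cannot involve $i$. Adjoining $(i,z_i)$ to it gives a pair shattered by $\mathcal N$ and by neither subset. Thus $\nu(\mathcal N)\ge\nu(\mathcal N_-)+\nu(\mathcal N_+)$. By induction,
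$$\nu(\mathcal M)\ge M^{1/\log_2(8p/\eta)}.$$
In particular, $v\ge1$. Put $\zeta=(\log M)/v$. If $\zeta\le1$, we are done. Otherwise $m\ge v$ and $\nu(\mathcal M)\le(emp/v)^v$, so
$$\zeta\le\log_2(8p/\eta)\,\log(17ep\zeta/\eta).$$
This implies $\zeta\lesssim\log^2(2p/\eta)$. ∎

## Appendix C. Proofs of the lower bounds

**Construction.** We first use distributions with finite support. Fix $0<u\le1\vee(U/8)$, an integer $N\ge1$, and $0\le\eta\le1/4$. Let $e_*,e_0,\dots,e_{2N}$ be an orthonormal basis, and put
$$z_0=e_0/2,\qquad z_i=(e_*+e_i)/2\quad(1\le i\le2N).$$
With $m=1/(8(1\vee u))$, let $Q$ give mass $m/(2N)$ and $P$ give mass $mu/(2N)$ to each $z_i$ with $i\ge1$. Both put their remaining mass at $z_0$. For $\omega\in\{\pm1\}^N$, we *perturb* a distribution by multiplying its masses at $z_{2k-1}$ and $z_{2k}$ by $1+\eta\omega_k$ and $1-\eta\omega_k$, respectively.

- In the *numerator family*, $p_{\rm de}=Q$ and $p_{\rm nu}$ is the perturbation of $P$. Put $(n,M)=(n_{\rm nu},mu)$.
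- In the *denominator family*, $p_{\rm nu}=P$ and $p_{\rm de}$ is the perturbation of $Q$. Put $(n,M)=(n_{\rm de},m)$.

The ratio $r_\omega$ lies in $[7/8,8/7]$ at $z_0$. Elsewhere it equals $u(1\pm\eta)$ or $u/(1\pm\eta)$, so $r_\omega<U$. It is the restriction of a linear function $\langle\theta,\cdot\rangle$, where
$$\theta=2\Big(r_\omega(z_0)e_0+ue_*+\sum_{i\ge1}(r_\omega(z_i)-u)e_i\Big),\qquad \|\theta\|^2\le6+4u^2+32Nu^2\eta^2.\tag{8}$$
A linear function that is positive on the domain is a ReLU network of any depth with norm product $\|\theta\|$.

Let $c_0=1/512$, and suppose that
$$nM\eta^2/N\le c_0.\tag{9}$$
Changing one coordinate of $\omega$ then changes the law of the data by at most $6c_0$ in KL divergence, and hence by less than $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator $\hat\omega$ has expected Hamming error at least $N/4$ for some $\omega$. Since this error is at most $N$,
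$$\Pr\big(d_H(\hat\omega,\omega)\ge N/8\big)\ge1/7.\tag{10}$$

**Proof of Theorem 2.** Put $\xi=B/(u\sqrt{nM})$ and suppose that $\xi\le3$. Choose
$$N=\lceil B^2/(u^2\xi)\rceil,\qquad\eta^2=c_0\xi.$$
Then (9) holds. Since $u\le B/8$, we have $N\le2B^2/(u^2\xi)$, and (8) gives $\|\theta\|<B$. Take $\mathcal H=\{r_\omega\}$.

The excess risk of any estimator is
$$\mathbb E_{\rm de}\int_{r_\omega}^{\check r}(v-r_\omega)w(v)\,dv.$$
At $z_{2k}$, the two possible ratios lie in $[u/2,2u]$ and differ by at least $u\eta$. Define $\hat\omega_k$ by choosing the one nearer to $\check r(z_{2k})$. Each wrong choice contributes $\gtrsim(m/N)w(u)u^2\eta^2$. By (10), for some $\omega$ and with probability at least $1/7$, the excess risk is
$$\gtrsim m\,w(u)u^2\xi=\begin{cases}\sqrt{mu}\;w(u)\,x&\text{in the numerator family},\\ \sqrt m\,u\,w(u)\,y&\text{in the denominator family}.\end{cases}$$

In the numerator family, take $u=x^{2/3}$, $1$, or $1\vee(U/8)$. These give the orders $x^{2\alpha/3}$, $x$, and $U^{\beta-2}x$. In the denominator family, take $u=y$, $1$, or $1\vee(U/8)$. These give $y^\alpha$, $y$, and $U^{\beta-3/2}y$. All six choices satisfy $\xi\le\sqrt8$. The largest of the six bounds has the asserted order.

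To obtain Lebesgue densities, replace each atom of the unperturbed distribution by a uniform distribution on a ball of radius $\epsilon$. Define the other density by multiplying or dividing by $r_\omega$, after rescaling $r_\omega$ so that the result integrates to one. There are finitely many $\omega$, and all ratios at the centers are positive. As $\epsilon\to0$, the rescaling factors tend to one, the ratios converge uniformly on each ball to their values at its center, and the KL divergences converge. The strict bounds on the norm, the ratio, and the total variation therefore persist for small $\epsilon$. Defining $\hat\omega_k$ by a majority vote over the ball changes the risk bound only by a constant factor. ∎

**Proof of Proposition 1.** Suppose first that $b_r\ge\sqrt x$. Use the construction with $u=b_r/2$, $N=1$, and $\eta=0$, and let $\mathcal H=\{r^*\}$. Clipping costs at least
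$$\frac18\int_{b_r/2}^{b_r}\frac{v-b_r/2}{v}\,dv\gtrsim\sqrt x.$$

Suppose next that $b_r<\sqrt x$. Use the numerator family with $u=1$, $N=\lceil B^2/(64x)\rceil$, and $\eta^2=c_0x/8$. Then (9) holds. Let $\mathcal H=\{g_\omega\}$, where
$$g_\omega(z_0)=2\sqrt x,\qquad g_\omega(z_{2k-1})=\sqrt x(2+\omega_k),\qquad g_\omega(z_{2k})=\sqrt x(2-\omega_k).$$
As in (8), these are linear functions with squared norm $4x(8+2N)<B^2$. Their values lie strictly between $b_r$ and $U$, so clipping leaves them unchanged. Under $\omega$,
$$\mathrm{BD}_f(g_{\hat\omega})-\mathrm{BD}_f(g_\omega)=\frac{\eta\log3}{8N}\,d_H(\hat\omega,\omega).$$
By (10), this is $\gtrsim\sqrt x$ with probability at least $1/7$ for some $\omega$. In both cases, we pass to Lebesgue densities as above, since the risks of the finitely many candidates converge as $\epsilon\to0$. ∎
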